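# Characterizing Optimal Transport Counterfactuals with Spectral Velocity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the outcome of a causal velocity model is a scalar, its counterfactual maps are the optimal transport (OT) maps between the conditional distributions, whatever the noise. For vector outcomes this usually fails, because OT maps do not compose. We determine the model classes in which it survives. A linear class of real-analytic velocities on $\mathbb R^d$ that includes the scale model has OT counterfactuals if and only if the outcome space splits into orthogonal factors, on each of which the velocity applies one scalar function to a spectrum. Besides the familiar coordinatewise and radial models, the factors are spaces of matrices acted on through eigenvalues or singular values, three exceptional spaces, and spaces of rank two built from isoparametric hypersurfaces. Without the scale model, the same description holds apart from one factor with at most twice as many parameters as dimensions. This holds for every Lie algebra of analytic gradient fields. We also classify all families of analytic OT maps that contain the identity and are closed under composition and averaging. In each case the nonparametric part of the model reduces to at most $d$ bivariate velocity models.

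## 1 Introduction

Xi et al. (2025) describe a bijective structural causal model (SCM) by its *causal velocity*, the rate at which an individual's outcome changes with the cause. They recover the velocity from the score through the continuity equation, with no model for the noise. Their outcome is a scalar, and this matters. A flow on the line is increasing, so every counterfactual map is the monotone rearrangement of one conditional distribution into another. Counterfactuals are therefore determined by the two distributions, and they are consistent across any number of interventions.

For a vector outcome the continuity equation no longer determines the velocity, and Nasr-Esfahany et al. (2023) left open what should replace monotonicity. Optimal transport is a natural candidate, since it needs neither a noise distribution nor an ordering of the coordinates (De Lara et al., 2024). But counterfactual maps must compose, and OT maps generally do not (Dance and Bloem-Reddy, 2024; Baptista et al., 2026). The standard exceptions are coordinatewise maps, radial maps and commuting affine maps (Boissard et al., 2015; Panaretos and Zemel, 2020). We know of no earlier result that determines what other exceptions exist.

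The velocity parametrization makes this question tractable. A model class becomes a linear space of vector fields, and optimality becomes a constraint on their derivatives. Solving the constraint leads to a longer list than the standard one. For example, if the outcome is a symmetric matrix, the cause may move its eigenvalues by an arbitrary scalar velocity while fixing its eigenvectors. We show that, up to a bounded number of parameters, every solution has this form for a suitable notion of spectrum.

**Contributions** We prove three classification theorems for real-analytic models.

- Theorem 4.1 describes exactly the velocity classes with OT counterfactuals that contain the scale model.
- Theorem 4.2 describes, up to a finite-dimensional factor, all classes of gradient velocities that are closed under brackets. This condition arises from path independence with several causes.
- Theorem 4.3 describes exactly the families of OT maps that contain the identity and are closed under composition and averaging.

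The theorems concern classes of mechanisms, as opposed to single families of distributions. We bound the finite-dimensional factor in Theorem 4.2 but do not classify it.

**Outline** Section 2 gives background, and Section 3 constructs the spectral models. Section 4 states the classification, and Section 5 relates it to bivariate models. Sections 6 and 7 discuss related work and examples that test the hypotheses. Proofs are in Appendix B.

## 2 Background

### 2.1 Structural Causal Models and Velocities

Let $Y=f_X(\epsilon)$, where $X\in\mathbb R$, $Y\in\mathbb R^d$, $\epsilon$ is independent of $X$, and each $f_x$ is bijective. The counterfactual map $\varphi_{x,x'}=f_{x'}\circ f_x^{-1}$ is the flow of $dy/dx=v(y,x)$, where $v$ is the causal velocity. For example, the scale model $Y=e^{h(X)}\epsilon$ has velocity $\dot h(x)\iota(y)$, where $\iota(y)=y$.

**Definition 2.1.** A *velocity class* is a linear space $\mathcal V$ of real-analytic vector fields on $\mathbb R^d$. A *model* in the class is a velocity $v(y,x)=\sum_{l=1}^K c_l(x)v_l(y)$, with $v_l\in\mathcal V$, $c_l$ smooth and $K$ arbitrary.

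The class may be infinite-dimensional, and its flows need not exist for all $x$. Polynomial bases, Gaussian bases and tanh networks, which are the parametrizations used by Xi et al., are all analytic.

We write $DF$ for the Jacobian of $F$ and $\partial_v$ for the derivative in direction $v$. Thus $\partial_vF=DF\,v$, and the Lie bracket is $[v,w]=\partial_vw-\partial_wv$. A *gradient field* is a field with symmetric Jacobian.

### 2.2 Optimal Transport Counterfactuals

We call a smooth map $T$ on an open subset of $\mathbb R^d$ an *OT map* if, for every compactly supported law $p$ on its domain, it minimizes $\mathbb E|Y-Y'|^2$ among couplings of $p$ and $T_*p$. Equivalently, its graph is cyclically monotone, so that $T$ is the gradient of a convex function (Villani, 2009, Ch. 5). For a map defined on all of $\mathbb R^d$, it is enough to be optimal, with finite cost, for one law of full support.

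**Definition 2.2.** A velocity class is an *OT class* if every counterfactual map of every model in it is an OT map on its domain.

In an OT class, the counterfactual map between two conditional densities with finite second moments is their unique optimal coupling. It is therefore identified without knowledge of the noise distribution.

### 2.3 Isoparametric Submanifolds

A connected submanifold of a Euclidean space $V$ is *isoparametric* if its normal bundle is flat and its principal curvatures along each parallel normal field are constant. We allow a single point. Let $S\subset V$ be a compact isoparametric submanifold of codimension $n$ on which $|z|$ is constant. Let $e_1,\dots,e_n$ be a parallel orthonormal normal frame. Every $y\in V$ can be written as

$$y=\sum_{i=1}^n t_i\,e_i(z),\qquad z\in S,\ t\in\mathbb R^n, \tag{1}$$

and $t$ is unique up to a finite reflection group $W$. When $S$ is the set of real symmetric matrices with a given simple spectrum, (1) is the eigendecomposition and $W$ permutes the eigenvalues. Appendix A.1 states the facts we use.

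## 3 Spectral Velocity Models

**Definition 3.1.** A *spectral space* of rank $n\ge1$ is a space $V$ with a decomposition (1) in which $W$ is one of the following groups:

- the coordinate permutations $\mathsf S_n$;
- the signed permutations $\mathsf B_n$;
- for $n\ge2$, the signed permutations $\mathsf D_n$ with an even number of sign changes.

In the last two cases $V$ is called *signed*. A *profile* is a function $a:\mathbb R\to\mathbb R$, required to be odd when $V$ is signed. It acts on $V$ by

$$a[y]=\sum_{i=1}^n a(t_i)\,e_i(z).$$

Given an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_m$ into spectral spaces, a map or vector field is *spectral* if it has the form $y\mapsto(a_1[y_1],\dots,a_m[y_m])$.

The known classification of isoparametric submanifolds gives the list in Table 1; see Appendix A.2.

**Table 1.** The spectral spaces up to isometry. Norms are scaled so that $|y|^2=\sum t_i^2$. Here $k,l\ge2$ and $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$.

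| Outcome space | Rank | Spectral values | Profile |
|---|---|---|---|
| $\mathbb R$ | 1 | $y$ | any |
| $\mathbb R\oplus\mathbb R^k$ | 2 | $(y_1\pm\lvert y_2\rvert)/\sqrt2$ | any |
| Hermitian matrices over $\mathbb K$; $3\times3$ Hermitian octonion matrices | $\ge3$ | eigenvalues | any |
| $\mathbb R^k$ | 1 | $\lvert y\rvert$ | odd |
| $\mathbb R^k\oplus\mathbb R^l$ | 2 | $(\lvert y_1\rvert\pm\lvert y_2\rvert)/\sqrt2$ | odd |
| A space whose unit sphere carries an isoparametric hypersurface with four principal curvatures | 2 | $\lvert y\rvert(\cos\theta,\sin\theta)$, with $\theta$ the angle to a chosen focal submanifold | odd |
| Rectangular matrices over $\mathbb K$; real or complex skew-symmetric, complex symmetric, or quaternionic skew-Hermitian matrices | $\ge3$ | singular values, up to sign and forced repetitions | odd |
| Traceless $4\times4$ Hermitian matrices over $\mathbb H$; complexified $3\times3$ Hermitian octonion matrices | 3 | coordinates for $\mathsf D_3$ and $\mathsf B_3$, respectively | odd |

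The first three rows are the simple Euclidean Jordan algebras. On a space of rectangular matrices, $a[\cdot]$ applies $a$ to the singular values and keeps the singular vectors.

**Proposition 3.2.** Fix a decomposition of $\mathbb R^d$ into spectral spaces.

1. The value $a[y]$ is well defined and linear in $a$, and $b[a[y]]=(b\circ a)[y]$. If $a$ is analytic, then $a[\cdot]$ is an analytic gradient field.
2. A spectral map with nondecreasing analytic profiles is an OT map.
3. The flow of a spectral velocity is spectral, and its profiles are the scalar flows of the velocity's profiles.

In particular, the analytic spectral fields form an OT class.

The proposition is essentially classical (Davis, 1957; Lewis, 2000). Our results are converses to it.

## 4 Classification of Velocity Classes

**Theorem 4.1.** Let $\mathcal V$ be a velocity class containing $\iota$. Then $\mathcal V$ is an OT class if and only if, after a translation, there is an orthogonal decomposition of $\mathbb R^d$ into spectral spaces for which every $v\in\mathcal V$ is spectral.

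There is no assumption on the size of $\mathcal V$, so the theorem covers small basis models as well as nonparametric ones. In the plane, it leaves only coordinatewise and radial models. The first new case occurs for $d=3$, where the outcome is a symmetric $2\times2$ matrix.

A short calculation shows why Jordan algebras appear. A homogeneous quadratic gradient field is the squaring map $v(y)=y\cdot y$ of a commutative algebra whose multiplication operators $L_y$ are symmetric. If its flow has symmetric Jacobian, expansion to third order in time shows that $Dv=2L_y$ commutes with $\partial_vDv=2L_{y\cdot y}$. This is the Jordan identity.

### 4.1 Gradient Velocities with Several Causes

One may ask only that the velocity be a gradient, which selects the solution of the continuity equation with least kinetic energy. Suppose there are two causes, with partial velocities $v_1$ and $v_2$. For counterfactuals to be independent of the path taken in cause space, we need

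$$[v_1,v_2]=\partial_{x_2}v_1-\partial_{x_1}v_2 .$$

Consider a linear class that contains these velocities and their $x$-derivatives. If $v_1$ and $v_2$ can be chosen freely in the class at a given $x$, the class must be closed under brackets. This condition already forces spectral structure.

**Theorem 4.2.** Let $\mathcal V$ be an OT class, or a Lie algebra of real-analytic gradient fields on $\mathbb R^d$. After a translation, there is an orthogonal decomposition $\mathbb R^d=V_0\oplus V_1\oplus\dots\oplus V_m$, with $m\ge0$ and $V_1,\dots,V_m$ spectral, such that every $v\in\mathcal V$ has the form

$$v(y)=\big(v_0(y_0),\,a_1[y_1],\dots,a_m[y_m]\big) \tag{2}$$

with analytic profiles, and

$$\dim\{v_0:v\in\mathcal V\}\le 2\dim V_0 .$$

The bound is the dimension of the coordinatewise location-scale class on $V_0$. In particular, if $\dim\mathcal V>2d$ and the fields do not decouple along any orthogonal splitting, then $\mathbb R^d$ is a single space from Table 1 and every field is spectral. Bracket closure then implies that finite counterfactual changes are optimal too.

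### 4.2 Composition and Averaging

Increasing maps of the line can be composed and averaged. These two operations underlie the explicit formulas for Wasserstein geodesics and barycenters in one dimension. The next theorem identifies the analytic families in higher dimension that allow both. It assumes neither invertibility nor a velocity.

**Theorem 4.3.** Let $\mathcal G$ be a set of real-analytic OT maps $\mathbb R^d\to\mathbb R^d$ that contains the identity and is closed under composition and convex combinations. After a translation, there is an orthogonal decomposition of $\mathbb R^d$ into spectral spaces for which every $T\in\mathcal G$ is spectral, with nondecreasing analytic profiles. Conversely, for each decomposition, the set of all such maps has these properties.

The three proofs share one mechanism. The Jacobians in the class commute, and this confines its infinite-dimensional part to motion along a few orthogonal families of straight lines. Neighboring lines meet at focal points unless they are parallel. A nonlinear velocity can stay regular at these points only if the focal distances are constant. The submanifolds orthogonal to the lines are then isoparametric, and their reflection group must permute the coordinate axes up to sign.

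## 5 Reduction to Bivariate Models

**Corollary 5.1.** Let $Y=\varphi_{x_0,X}(\epsilon)$ be generated by a velocity of the form (2) with a global flow, and let $\epsilon$ have a positive density. For $j\ge1$, let $Z_j$ be a spectral value of $Y_j$ chosen uniformly at random. If $V_j$ is signed, give it an independent uniform sign. Then $(X,Z_j)$ follows a bivariate bijective SCM with velocity $a_j(\cdot,x)$. If $G_{j,x}$ is the distribution function of $Z_j$ given $X=x$, the counterfactual map on $V_j$ is

$$y_j\mapsto\big(G_{j,x'}^{-1}\circ G_{j,x}\big)[y_j].$$

Wherever the density of $(X,Z_j)$ is positive and smooth, the score identity of Xi et al. (2025) therefore applies to $a_j$. Once the class is fixed, its entire nonparametric part is determined by at most $d$ bivariate distributions.

The same fact limits what OT classes can express. On a matrix factor, no intervention changes the eigenvectors or singular vectors. No intervention changes the copula of the ordered spectral values either. Both restrictions can be checked on the conditional distributions.

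## 6 Related Work

**Transport-Based Counterfactuals** De Lara et al. (2024) show that a structural counterfactual map is optimal when it is the gradient of a convex function, and verify this for linear additive models. Dance and Bloem-Reddy (2024), De Lara and Ganassali (2025) and Baptista et al. (2026) discuss the conflict between OT maps and the structure of counterfactuals. Ribeiro et al. (2025) take the mechanism $f_x$ to be an OT map from a fixed noise law. Our condition is on $f_{x'}\circ f_x^{-1}$ and involves no noise law.

**Compatible Transport Maps** The closest earlier work concerns the admissible deformations of Boissard et al. (2015) and the compatible measures of Panaretos and Zemel (2020, Sec. 2.3). These supply the standard examples and the role of commuting Jacobians. At the other extreme, Abdelgalil and Georgiou (2026) show that brackets of unrestricted gradient fields span all vector fields. Theorem 4.2 describes the analytic classes whose brackets remain gradients.

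**Spectral Functions and Isoparametric Geometry** Convexity of spectral functions is due to Davis (1957) for Hermitian matrices and Lewis (2000) for Cartan subspaces. The Jordan functional calculus is treated by Faraut and Korányi (1994). Commuting Hessians also occur in Hamiltonian systems of hydrodynamic type, where they are linked to orthogonal coordinates (Tsarev, 1991) and Dupin hypersurfaces (Ferapontov, 1995). Our proofs borrow two established ideas. One is prolongation of jets (Singer and Sternberg, 1965). The other is that regularity at focal points forces constant principal curvatures, as in the theory of transnormal maps (Wang, 1987; Alexandrino, 2004).

## 7 Examples

**The Factor $V_0$ Is Needed** Identify $\mathbb R^2$ with $\mathbb C$ and let $v(z)=\bar z(1-z^2)$. This is the gradient of $\frac12(y_1^2-y_2^2)-\frac14|y|^4$, and its Jacobian is $\zeta\mapsto-2|z|^2\zeta+(1-z^2)\bar\zeta$. Along a trajectory,

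$$\frac{d}{dt}(1-z^2)=-2|z|^2(1-z^2).$$

The Jacobians along the trajectory therefore commute, and the flow has the symmetric positive definite Jacobian $\exp\int Dv\,dt$. The forward flow is defined on the whole plane, so it consists of OT maps. Their inverses are also cyclically monotone. Hence $\mathbb Rv$ is an OT class. The field is not coordinatewise, since its eigendirections vary, and it is not radial, since it has exactly three zeros. Thus Theorem 4.1 needs the scale model.

**Bracket Closure Is Weaker Than Optimality** For any homogeneous polynomial $f$, the span of $\iota$ and $\nabla f$ is a Lie algebra of gradient fields. Thus the scale model does not remove $V_0$ under bracket closure alone.

**Analyticity Is Needed** Let $\delta$ be the distance to a solid ellipse in the plane that is not a disc. The fields $a(\delta)\nabla\delta$ with $a\in C_c^\infty(0,\infty)$ form an infinite-dimensional Lie algebra of smooth gradient fields. It is neither coordinatewise nor radial. These fields escape the focal constraint because they vanish inside the ellipse.

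## A Additional Details

### A.1 Background on Isoparametric Submanifolds

**Theorem A.1** (Terng, 1985; Palais and Terng, 1988, Ch. 6). After a translation, every connected isoparametric submanifold of $\mathbb R^d$ is an open subset of a product $V_0\times S$. Here $\mathbb R^d=V_0\oplus V$ is an orthogonal decomposition, and $S\subset V$ is a compact connected isoparametric submanifold on which $|z|$ is constant. For such an $S$, of codimension $n$, the following hold.

1. $S$ is real-analytic. Each local parallel orthonormal normal frame extends to a global analytic one, $e_1,\dots,e_n$.
2. The sets $S_t=\{\sum_it_ie_i(z):z\in S\}$, for $t\in\mathbb R^n$, cover $V$. There is a finite reflection group $W$ on $\mathbb R^n$ such that $S_t$ and $S_{t'}$ coincide if $t'\in Wt$ and are disjoint otherwise.
3. If $t$ lies on no reflection hyperplane, then $S_t$ is a submanifold whose normal space at $\sum_it_ie_i(z)$ is spanned by the $e_i(z)$.
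4. For each $W$-invariant polynomial $\Theta$, the function equal to $\Theta(t)$ on $S_t$ is a polynomial on $V$.
5. A $W$-invariant orthogonal decomposition $\mathbb R^n=\bigoplus_j\Sigma_j$ gives an orthogonal decomposition $V=\bigoplus_jV_j$ with $S=\prod_jS_j$. Each $S_j\subset V_j$ is isoparametric, with normal space corresponding to $\Sigma_j$ and group $W|_{\Sigma_j}$.

We use one consequence repeatedly. If $f$ is continuously differentiable and equals $\Theta(t)$ on $S_t$, then

$$\nabla f\Big(\sum_it_ie_i(z)\Big)=\sum_i\partial_i\Theta(t)\,e_i(z). \tag{3}$$

This follows from part 3 off the reflection hyperplanes, and by continuity on them.

### A.2 The List of Spectral Spaces

The proofs in Appendix B use only Definition 3.1. To obtain Table 1, split off the subspace fixed by $W$ and apply Theorem A.1(5). The groups $\mathsf S_1,\mathsf S_2,\mathsf B_1,\mathsf D_2$ give a point, a sphere or a product of two spheres.

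The groups $\mathsf S_3$ and $\mathsf B_2$ give isoparametric hypersurfaces in spheres with three and four principal curvatures. The former are the isospectral sets of traceless $3\times3$ Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$ or the octonions (Cartan, 1939). The latter are the Clifford examples of Ferus et al. (1981) and two homogeneous exceptions. Their classification was completed by Chi (2020).

In the remaining cases $S$ is irreducible, of codimension at least three in its affine hull. It is then a principal orbit of the isotropy representation of a symmetric space (Thorbergsson, 1991). The table lists those with Weyl group of type $A$, $B$ or $D$ (Helgason, 1978, Ch. X), including the coincidence $A_3=D_3$.

## B Proofs

For gradient fields $v$ and $w$,

$$D(\partial_vw)=\partial_vDw+Dw\,Dv, \tag{4}$$

and $\partial_vDw$ is symmetric. Hence each of $\partial_vw$ and $[v,w]$ is a gradient field if and only if $Dv$ and $Dw$ commute.

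Call a linear space $\mathcal R$ of smooth gradient fields *commuting* if its Jacobians commute at each point. Write $\mathcal R(y)=\{F(y):F\in\mathcal R\}$. A *smooth family* in $\mathcal R$ is a finite sum $w_y=\sum_lc_l(y)F_l$, with $c_l$ smooth and $F_l\in\mathcal R$. Its derivative in the parameter, at a given $y$ and in direction $\xi$, is $\dot w_\xi=\sum_l\partial_\xi c_l(y)F_l\in\mathcal R$. To *shrink* a ball means to pass to any smaller open ball inside it.

### B.1 Proofs of Proposition 3.2 and Corollary 5.1

*Part 1.* Let $a$ be an analytic profile with antiderivative $A$, and define $f(y)=\sum_iA(t_i)$. In the unsigned case, the coefficients of $\chi_y(\zeta)=\prod_i(\zeta-t_i)$ are polynomials in $y$, by Theorem A.1(4). Locally in $y$,

$$f(y)=\frac1{2\pi\mathrm i}\oint A(\zeta)\frac{\chi_y'(\zeta)}{\chi_y(\zeta)}\,d\zeta$$

for a fixed contour near the real axis. So $f$ is analytic. In the signed case, use $\prod_i(\zeta^2-t_i^2)$ and divide by two. By (3), $\nabla f=a[\cdot]$, so $a[y]$ does not depend on the representation (1). An arbitrary profile agrees with a polynomial profile on all coordinates of the finite set $Wt$, so it too acts in a well-defined way. Linearity and the composition rule now follow from the definition.

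*Part 2.* Let $\sigma(y)$ be the representative of $Wt$ in the standard closed chamber. This chamber is given by $t_1\ge\dots\ge t_n$, together with $t_n\ge0$ for $\mathsf B_n$ or $t_{n-1}\ge|t_n|$ for $\mathsf D_n$.

Suppose $\sigma(y')$ is interior, and maximize $\langle y,\cdot\rangle$ over the compact manifold $S_{\sigma(y')}$. At a maximizer, $y$ is a normal vector. Hence, for some $w\in W$,

$$\langle y,y'\rangle\le\langle w\sigma(y),\sigma(y')\rangle\le\langle\sigma(y),\sigma(y')\rangle .$$

The last step is the rearrangement inequality for a chamber. Approximating $\sigma(y')$ by interior points, with the frame in (1) fixed, extends the bound to all $y'$. Since $|\sigma(y)|=|y|$, we obtain $|y-y'|\ge|\sigma(y)-\sigma(y')|$.

A nondecreasing profile preserves the chamber, so $\sigma_i(a[y])=a(\sigma_i(y))$. For any coupling $(Y,Y')$ of a compactly supported law and its image, optimality of monotone couplings on the line gives

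$$\mathbb E|Y-Y'|^2\ge\sum_i\mathbb E\big(\sigma_i(Y)-\sigma_i(Y')\big)^2\ge\sum_i\mathbb E\big(\sigma_i(Y)-a(\sigma_i(Y))\big)^2=\mathbb E|Y-a[Y]|^2 .$$

Summing over the factors proves the claim. The argument also applies to profiles defined on an open interval, taken symmetric in the signed case.

*Part 3.* Let $\alpha_{x,x'}$ be the scalar flow of $a(\cdot,x)$. It is increasing, and it is odd if $a$ is odd. The curve $x'\mapsto\sum_i\alpha_{x,x'}(t_i)e_i(z)$ solves the vector equation, and it leaves every bounded set if one of the scalar solutions does. It is therefore the maximal solution. ∎

*Proof of Corollary 5.1.* By part 3, $Z_j=\alpha_{x_0,X}(\eta_j)$, where $\eta_j$ is formed from $\epsilon$ by the same random choices. The variable $\eta_j$ is independent of $X$. It has full support because $\sigma$ is continuous and maps onto the chamber. It has no atoms because each set $\{y:\chi_y(c)=0\}$ is a proper algebraic subset. Thus $G_{j,x}$ is continuous and strictly increasing, and $\alpha_{x,x'}=G_{j,x'}^{-1}\circ G_{j,x}$. ∎

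### B.2 From Local Axes to Spectral Factors

**Definition B.1.** A *system of axes* for a space $\mathcal R$ of gradient fields on a ball $B$ consists of smooth functions $\tau_1,\dots,\tau_k$ with the following properties.

- The gradients $e_i=\nabla\tau_i$ are orthonormal, and $De_i\,e_j=0$ for all $i,j$.
- For each $F\in\mathcal R$ there are scalar functions $a_i^F$ with $\langle F,e_i\rangle=a_i^F(\tau_i)$.

The *remainder* of $F$ is the gradient field $r^F=F-\sum_ia_i^F(\tau_i)e_i$.

Write $E(y)t=\sum_it_ie_i(y)$. Since $De_i\,e_j=0$, for small $t$ we have

$$e_i(y+E(y)t)=e_i(y),\qquad \tau(y+E(y)t)=\tau(y)+t .$$

The symmetric matrices $De_i$ commute by (4), and they vanish on the span of the $e_j$. A *curvature vector* at $y$ is a vector $\kappa\in\mathbb R^k$ such that $De_i(y)Z=\kappa_iZ$ for all $i$, for some nonzero $Z$ orthogonal to all $e_j(y)$.

**Lemma B.2.** Let $F=\nabla f\in\mathcal R$ be analytic on $\mathbb R^d$. Then each $a_i=a_i^F$ extends analytically to $\mathbb R$. With $A_i'=a_i$, for all $y\in B$ and $t\in\mathbb R^k$,

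$$f(y+E(y)t)=f(y)+\sum_i\big(A_i(\tau_i(y)+t_i)-A_i(\tau_i(y))\big). \tag{5}$$

If also $r^F=0$, then every curvature vector $\kappa$ at $y$ satisfies

$$\sum_i\kappa_i\,a_i(\tau_i(y)+t_i)=0\quad\text{whenever}\quad1+\kappa\cdot t=0. \tag{6}$$

*Proof.* The function $s\mapsto\langle F(y+se_i(y)),e_i(y)\rangle$ is analytic on $\mathbb R$ and equals $a_i(\tau_i(y)+s)$ for small $s$. This gives the extension. Equation (5) holds for small $t$, and hence for all $t$.

If $r^F=0$, the same reasoning gives $F(y+E(y)t)=\sum_ia_i(\tau_i(y)+t_i)e_i(y)$ for all $t$. Differentiating in $y$ along $Z$ yields

$$(1+\kappa\cdot t)\,DF(y+E(y)t)Z=\Big(\sum_i\kappa_ia_i(\tau_i(y)+t_i)\Big)Z,$$

which implies (6). ∎

**Proposition B.3.** Let $\mathcal R$ be a linear space of analytic gradient fields on $\mathbb R^d$ with a system of axes on some ball. Suppose some $F\in\mathcal R$ has zero remainder and a non-affine $a_i^F$. Then, after a translation, there is a decomposition with $m\ge1$ spectral factors for which every element of $\mathcal R$ has the form (2), with analytic profiles.

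*Proof.* Let $I$ be the set of indices $i$ for which $a_i^F$ is non-affine for some $F$ with zero remainder. A real vector space is not a finite union of proper subspaces. So there is a single $F^*$ with zero remainder whose functions $a_i$ are non-affine exactly for $i\in I$. Normalize $\tau$ to vanish at the center of the ball. Let $S^\circ$ be the component through the center of $\{\tau_i=0\text{ for all }i\in I\}$.

*Step 1: the curvatures take countably many values.* Let $\kappa$ be a curvature vector at $y\in S^\circ$ with $\kappa_i\ne0$ for some $i\in I$. We apply (6) to $F^*$.

If $\kappa_i$ is the only nonzero entry, then $a_i(-1/\kappa_i)=0$. This has countably many solutions.

Suppose instead that $\kappa_j\ne0$ for some $j\ne i$. Differentiating (6) within the hyperplane gives

$$a_i'(t_i)=a_j'(\tau_j(y)+t_j)\quad\text{whenever}\quad1+\kappa\cdot t=0 .$$

A third nonzero entry would make $t_i$ and $t_j$ independent on the hyperplane, so that $a_i'$ would be constant. Hence there is none. Also $a_j'$ is not constant, so $j\in I$ and $\tau_j(y)=0$. With $L(s)=-(1+\kappa_is)/\kappa_j$, equation (6) reads

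$$a_j(L(s))=L'\,a_i(s).$$

Thus the affine bijection $L$ carries the scalar vector field $a_i$ to $a_j$. The affine bijections that do so form a coset of the closed group of affine symmetries of $a_i$. The Lie algebra of that group consists of the affine functions $b$ with $a_ib'-a_i'b=0$. A nonzero solution would make $a_i$ a multiple of $b$, which is excluded. The group is therefore discrete, and so countable. Since $L$ determines $\kappa$, we again have countably many possibilities.

Consequently $(\kappa_i)_{i\in I}$ lies in a countable set that does not depend on $y\in S^\circ$.

*Step 2: $S^\circ$ is isoparametric.* The fields $e_i$, $i\in I$, form an orthonormal normal frame. It is parallel because $\langle De_i\,\xi,e_j\rangle=\langle\xi,De_i\,e_j\rangle=0$. For fixed $c\in\mathbb R^I$, the ordered eigenvalues of the shape operator $-\sum_{i\in I}c_iDe_i$ are continuous on $S^\circ$. By Step 1 they take countably many values, so they are constant.

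Apply Theorem A.1 and translate. Then $S^\circ$ is open in $V_0\times S$, and the frame extends to $S$. Relabel $I$ as $\{1,\dots,n\}$. The position vector is a parallel normal field on $S$, so $z=\sum_{i\le n}t_i^0e_i(z)$ for a constant $t^0$.

*Step 3: every potential separates.* Let $\nabla f\in\mathcal R$ be arbitrary. Apply (5) at $y_0+z\in S^\circ$, first with displacement $t-t^0$ and then with $-t^0$, both supported on $I$. Subtracting gives

$$f\Big(y_0+\sum_{i\le n}t_ie_i(z)\Big)=f(y_0)+\Theta(t),\qquad\Theta(t)=\sum_{i\le n}\Theta_i(t_i), \tag{7}$$

where $\Theta_i(s)=A_i(s-t_i^0)-A_i(-t_i^0)$. Both sides are analytic on the connected manifold $V_0\times S\times\mathbb R^n$, and they agree on an open subset. So (7) holds everywhere. By Theorem A.1(2), $\Theta$ is $W$-invariant.

*Step 4: the group.* Take $\nabla f=F^*$. No $\Theta_i'''$ vanishes identically, so at some $t$ the matrices $\partial_\xi D^2\Theta(t)$, $\xi\in\mathbb R^n$, are exactly the diagonal matrices. For $w\in W$, invariance gives

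$$w\,\partial_\xi D^2\Theta(t)\,w^\top=\partial_{w\xi}D^2\Theta(wt),$$

which is diagonal. So $w$ normalizes the diagonal matrices and is a signed permutation. The reflection hyperplanes of $W$ therefore have the form $t_i=0$ or $t_i=\pm t_j$.

Join $i$ and $j$ when a hyperplane of the second kind occurs. Then $W$ is the product of its subgroups on the components of this graph. On a component of size $l$, choose a spanning tree and change the signs of the $e_i$ so that its edges correspond to transpositions. These generate $\mathsf S_l$. Any further reflections enlarge this group to $\mathsf D_l$ or $\mathsf B_l$. By Theorem A.1(5), the components give a decomposition of $V_0^\perp$ into spectral spaces.

Finally, return to an arbitrary $\nabla f\in\mathcal R$. Invariance of $\Theta$ shows that the derivatives $\Theta_i'$ coincide within each component and are odd on signed components. Equations (7) and (3) give (2). ∎

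### B.3 Finding an Axis

**Lemma B.4.** Let $\mathcal R$ be a commuting space on a ball. Suppose that at each point the pairs $(F(y),DF(y))$ span a space of dimension at most $N$. On some smaller ball, one of the following holds.

1. The restriction of $\mathcal R$ has dimension at most $N$.
2. There are a smooth unit field $e$ with $e(y)\in\mathcal R(y)$, and a smooth family $w_y\in\mathcal R$, such that $w_y(y)=0$ and $Dw_y(y)=e(y)e(y)^\top$.

*Proof.* Let $J_y^1$ and $J_y^2$ be the spaces of 1-jets and 2-jets of $\mathcal R$ at $y$. Their dimensions are bounded and lower semicontinuous. After shrinking, they are vector bundles spanned by the jets of finitely many fields.

If $J^2\to J^1$ is injective, the second derivative of each $F$ is a fixed smooth linear function of its 1-jet. The 1-jet then solves a linear differential equation along each segment. So $F$ is determined by its 1-jet at one point, which gives the first alternative.

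Otherwise there is a smooth family $u_y$ with $u_y(y)=0$, $Du_y(y)=0$ and $C_y=D^2u_y(y)\ne0$. Here $C_y$ is a symmetric 3-tensor. Let $C_y(\xi)$ be its contraction with $\xi$. Differentiating the two vanishing conditions gives

$$\dot u_\xi(y)=0,\qquad D\dot u_\xi(y)=-C_y(\xi).$$

The matrices $C_y(\xi)$ therefore commute, and are diagonal in some orthonormal basis $b_1,\dots,b_d$. In this basis $C_{ijk}=0$ unless $j=k$. By symmetry, $C_y=\sum_i\gamma_ib_i^{\otimes3}$. It follows that $(0,b_ib_i^\top)\in J_y^1$ whenever $\gamma_i\ne0$.

At one point, fix $\xi=b_i$ with $\gamma_i\ne0$. Nearby, $C_y(\xi)$ has a simple nonzero eigenvalue with a smooth unit eigenvector $e(y)$. At each such $y$, this eigenvector is, up to sign, one of the basis vectors with nonzero coefficient. So $(0,ee^\top)$ is a smooth section of $J^1$, and it comes from a smooth family $w_y$. Differentiating $w_y(y)=0$ along $e$ gives $\dot w_e(y)=-e$. ∎

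**Lemma B.5.** Let $\mathcal R$ be commuting, and let $w_y$ be a smooth family with $Dw_y(y)=\Pi(y)=e(y)e(y)^\top$ for a smooth unit field $e$. Put $\nu=De\,e$, which is orthogonal to $e$. Then

$$De=K+\nu e^\top,$$

where $K$ is symmetric and commutes with every Jacobian of $\mathcal R$ at the same point. If $\nu(y)=0$, then $De(y)$ is the Jacobian at $y$ of an element of $\mathcal R$.

*Proof.* Fix $y$, write $w=w_y$, and let $M=\partial_eDw(y)$, a symmetric matrix. Differentiating the hypothesis gives

$$\partial_\xi\Pi=D\dot w_\xi(y)+\partial_\xi Dw(y). \tag{8}$$

Apply both sides to $e$. The left side gives $De\,\xi$, which is orthogonal to $e$. The first term on the right gives a multiple of $e$, because it commutes with $\Pi$. The second gives $M\xi$, by symmetry of third derivatives. Hence $De=(I-\Pi)M$, and the formula holds with $K=(I-\Pi)M(I-\Pi)$.

For $F\in\mathcal R$, differentiate $DF\,Dw=Dw\,DF$ along $e$ at $y$, and multiply by $I-\Pi$ on both sides. This gives $DF\,K=K\,DF$.

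If $\nu=0$, then $\partial_e\Pi=0$, and (8) gives $M=-D\dot w_e(y)$. Then $\Pi M$ is a multiple of $\Pi$, so $De=M-\Pi M$ is a Jacobian of $\mathcal R$. ∎

We also record the infinitesimal content of Definition 2.2. For a velocity class $\mathcal V$, let $\mathfrak g$ be the Lie algebra it generates, and put

$$\mathcal C=\operatorname{span}\{\partial_{v_1}\cdots\partial_{v_n}\iota:\ n\ge0,\ v_l\in\mathcal V\}.$$

Since $\partial_{[v,w]}=\partial_v\partial_w-\partial_w\partial_v$ and $\partial_v\iota=v$, we have $\partial_v\mathcal C\subset\mathcal C$ for all $v\in\mathfrak g$, and $\mathfrak g\subset\mathcal C$.

**Lemma B.6.** If $\mathcal V$ is an OT class, then $\mathcal C$ is a commuting space of gradient fields.

*Proof.* Let $g_s$ be the map that follows $v_1,\dots,v_n$ in turn, for times $s_1,\dots,s_n$. It is defined near any given point when $s$ is small. It is a counterfactual map, as one sees by choosing coefficients $c_l$ with consecutive disjoint supports. So $Dg_s$ is symmetric.

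If $h_t$ is another such map, then $g_s\circ h_t^{-1}$ is one too. Hence $Dg_s(y)Dh_t(y)^{-1}$ is symmetric, and $Dg_s(y)$ commutes with $Dh_t(y)$. Now differentiate in $s$ and $t$, using

$$\partial_{s_1}\cdots\partial_{s_n}g_s\big|_{s=0}=\partial_{v_1}\cdots\partial_{v_n}\iota .\qquad∎$$

### B.4 Proof of Theorem 4.1

Sufficiency is Proposition 3.2. For necessity we use only that $\iota\in\mathcal V$ and that $\mathcal C$ is a commuting space of analytic gradient fields. We argue by induction on $d$.

*Case 1: $\mathcal C$ is finite-dimensional.* Some nonzero polynomial in the Euler operator $\partial_\iota$ annihilates $\mathcal C$. By Taylor expansion at the origin, every element of $\mathcal C$ is a polynomial. Since $\partial_\iota v=[\iota,v]+v$, the algebra $\mathfrak g$ contains the homogeneous components of its elements.

Suppose $v\in\mathfrak g$ is nonzero and homogeneous of degree $q\ge2$. Its homogeneous potential has a nonzero extreme value on the unit sphere, at some $u$. There $v(u)=cu$ with $c\ne0$. It follows that

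$$(\partial_v^{\,n}\iota)(su)=c_ns^{1+n(q-1)}u,\qquad c_n\ne0,$$

for all $n$, which contradicts finite dimension. So all fields in $\mathcal V$ are affine. Their linear parts are symmetric and commute, so the fields are coordinatewise in a common orthonormal basis.

*Case 2: $\mathcal C$ is infinite-dimensional.* We construct a system of axes for $\mathcal C$.

*Step 1: joint eigenspaces.* Choose a point and an $F^\circ\in\mathcal C$ that maximize the number of distinct eigenvalues of $DF^\circ$. On a ball around that point, its eigenprojections $P_\alpha$ are smooth. By maximality, every $F\in\mathcal C$ satisfies $DF=\sum_\alpha\lambda_\alpha^FP_\alpha$ there.

For $v\in\mathfrak g$, equation (4) shows that $\partial_vDF^\circ$ commutes with every $P_\alpha$. The derivative of an eigenprojection depends only on the off-diagonal blocks of this matrix. Hence

$$\partial_vP_\alpha=0,\qquad\lambda_\alpha^{\partial_vF}=\partial_v\lambda_\alpha^F+\lambda_\alpha^F\lambda_\alpha^v\qquad(v\in\mathfrak g,\ F\in\mathcal C). \tag{9}$$

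Starting from $\lambda_\alpha^\iota=1$, this recursion determines $\lambda_\alpha^{F^\circ}$ from the functions $\lambda_\alpha^v$. Therefore

$$\lambda_\alpha^v=\lambda_\beta^v\text{ on a fixed open set for all }v\in\mathcal V\quad\Longrightarrow\quad\alpha=\beta. \tag{10}$$

Shrink so that $\mathcal J_y=\{DF(y):F\in\mathcal C\}$ is a vector bundle. Shrink again so that each rank-one $P_\alpha$ belongs to $\mathcal J_y$ either everywhere or nowhere. Call those of the first kind *attained*, and write them as $ee^\top$ with $e$ smooth. Finally, shrink so that for each of them $\tau=\langle y,e\rangle$ vanishes either everywhere or nowhere. By (9), $De\,v=0$ for $v\in\mathfrak g$, and so

$$\langle\partial_vF,e\rangle=\partial_v\langle F,e\rangle. \tag{11}$$

If $\tau\equiv0$, this shows that every $F\in\mathcal C$ is orthogonal to $e$.

*Step 2: the other attained directions are axes.* Suppose $\tau$ never vanishes. Write $De=K+\nu e^\top$ as in Lemma B.5. Since $\iota\in\mathfrak g$, we have $De\,y=0$, that is, $Ky=-\tau\nu$. For $v\in\mathcal V$, the field $Dv\,y=[\iota,v]+v$ also lies in $\mathfrak g$. Hence

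$$0=De\,Dv\,y=Dv\,Ky+\lambda_\alpha^v\tau\nu=\tau\,(\lambda_\alpha^vI-Dv)\,\nu .$$

If $P_\beta\nu\ne0$ at some point, then $\lambda_\beta^v=\lambda_\alpha^v$ near that point for all $v\in\mathcal V$. By (10), $\beta=\alpha$. But $\nu\perp e$, so $\nu=0$.

Thus $De$ is symmetric and lies in $\mathcal J_y$, and $\nabla\tau=e+De\,y=e$. For $v\in\mathcal V$ we have $\nabla\langle v,e\rangle=\lambda_\alpha^ve$. After shrinking, all the $\langle v,e\rangle$ are functions of $\tau$. By (11), so is $\langle F,e\rangle$ for every $F\in\mathcal C$.

Let $e_1,\dots,e_k$ be all these directions. For $i\ne j$, the vector $De_i\,e_j$ is a multiple of $e_j$, and $De_j\,e_i$ is a multiple of $e_i$. Their sum is $\nabla\langle e_i,e_j\rangle=0$, so both vanish. We have obtained a system of axes.

*Step 3: the remainders.* Their Jacobians lie in $\mathcal J_y$, so they form a commuting space. Their values are orthogonal to every attained direction. The second alternative of Lemma B.4 is impossible for this space, because it would give an attained direction among their values. So on a smaller ball the remainders span a finite-dimensional space.

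Restriction to a ball is injective on analytic fields. The fields with zero remainder therefore form an infinite-dimensional space. Those for which every $a_i^F$ is affine span at most $2k$ dimensions. Proposition B.3 now applies to $\mathcal C$ and splits off at least one spectral factor.

The components on $V_0$ satisfy our two hypotheses, after translating $V_0$ so that the component of $\iota$ vanishes at the origin. Since $\dim V_0<d$, induction completes the proof. ∎

### B.5 Proof of Theorem 4.2

By Lemma B.6, an OT class generates a Lie algebra of analytic gradient fields. It is enough to treat such an algebra $\mathfrak g$. It is commuting by (4).

We claim that on some ball $\mathfrak g$ has a system of $k\ge0$ axes whose remainders span at most $2(d-k)$ dimensions. We add axes one at a time, starting from $k=0$. At each stage the remainders will form a Lie algebra $\mathfrak r$ of gradient fields with

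$$De_i\,r=0\qquad(r\in\mathfrak r,\ i\le k). \tag{12}$$

Differentiating $\langle r,e_i\rangle=0$ and using (12) gives $Dr\,e_i=0$. So the values of $\mathfrak r$ at a point lie in a space of dimension $d-k$, and its Jacobians are commuting symmetric operators on that space. Apply Lemma B.4 with $N=2(d-k)$. The first alternative proves the claim.

In the second alternative, fix $y$, write $w=w_y$, and let $r\in\mathfrak r$. Since $w(y)=0$, equation (4) gives $\partial_rDw(y)=D[r,w](y)$. By (8), $\partial_r\Pi$ is a Jacobian of $\mathfrak r$, so it commutes with $\Pi$. Then $De\,r=(\partial_r\Pi)e$ is both parallel and orthogonal to $e$. Hence $De\,r=0$.

Since $e(y)\in\mathfrak r(y)$, we get $De\,e=0$. By Lemma B.5, $De$ is symmetric, so $e=\nabla\tau$. The gradient $\nabla\langle r,e\rangle=Dr\,e$ is parallel to $e$. After shrinking, $\langle r,e\rangle=a^r(\tau)$ for all $r$.

Again because $e(y)\in\mathfrak r(y)$, we have $e\perp e_i$ and $De_i\,e=0$. Differentiating the orthogonality gives $De\,e_i=0$. Thus $\tau$ extends the system of axes, and the new remainders $r'=r-a^r(\tau)e$ satisfy (12) for all $k+1$ axes.

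It remains to check that they form a Lie algebra. From $\langle r',e\rangle=0$, $De\,r'=0$ and $Dr'\,e=0$, we see that $r'$ commutes with every field $b(\tau)e$. The bracket of two fields of the latter kind is again of that kind. The bracket of two new remainders annihilates $\tau$. Therefore $[r_1,r_2]'=[r_1',r_2']$. The process ends after at most $d$ steps, which proves the claim.

If $\dim\mathfrak g\le2d$, take $V_0=\mathbb R^d$. Otherwise the fields with zero remainder span more than $2k$ dimensions, so one of them has a non-affine $a_i^F$. Proposition B.3 splits off at least one spectral factor. The components on $V_0$ form a Lie algebra of analytic gradient fields, and induction on the dimension finishes the proof. ∎

### B.6 Proof of Theorem 4.3

The converse follows from Proposition 3.2.

For the direct statement, let $\mathcal A_0$ be the span of the fields $T-\iota$, $T\in\mathcal G$. Take $v=T-\iota$ and $w=T'-\iota$. For $s\in[0,1]$ the map $T_s=\iota+sv$ lies in $\mathcal G$, so

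$$w\circ T_s=T'\circ T_s-T_s\in\mathcal A_0 .$$

Differentiating at $s=0$ shows that $\partial_vw$ lies in the closure of $\mathcal A_0$ under locally uniform convergence of all derivatives. By bilinearity and continuity, this closure is stable under $(v,w)\mapsto\partial_vw$. So is its subspace $\mathcal A$ of analytic fields.

We show by induction on $d$ that every such space $\mathcal A$ of analytic gradient fields is spectral. It is commuting by (4), and we may assume it is nonzero.

*Step 1: orthonormal coordinates.* Work on a ball where $\mathcal A(y)$ has constant dimension $k$ and a basis $\nabla f_1,\dots,\nabla f_k$ in $\mathcal A$. Stability under $\partial_vw$ makes this distribution integrable, with leaves that are open parts of affine subspaces.

After shrinking, the potential of every field in $\mathcal A$ is a function of $\Phi=(f_1,\dots,f_k)$. This includes $\langle\nabla f_i,\nabla f_j\rangle$, whose gradient lies in $\mathcal A$. Hence $\Phi$ is a Riemannian submersion for a suitable metric on its image, and it is a local isometry on each leaf. That metric is therefore flat. Compose $\Phi$ with local Euclidean coordinates to obtain $\tau=(\tau_1,\dots,\tau_k)$. The gradients $e_i=\nabla\tau_i$ are orthonormal and constant along the leaves.

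*Step 2: separation of variables.* Restrict $\mathcal A$ to one leaf, identified by $\tau$ with an open subset of $\mathbb R^k$. The restricted fields span $\mathbb R^k$ at each point and are stable under $\partial_vw$. Let $\mathcal H_t$ be the commutative algebra generated by their Jacobians at $t$. By (4), every directional derivative of such a Jacobian lies in $\mathcal H_t$. By the product rule, the same holds for products of Jacobians.

On a cube where $\mathcal H_t$ has constant dimension, it is therefore a constant subspace. Rotate $\tau$ so that it consists of diagonal matrices. Every potential is then a sum of functions of the individual $\tau_i$. Thus $\mathcal A$ has a system of axes in which all remainders vanish.

*Step 3: conclusion.* If some $a_i^F$ is non-affine, apply Proposition B.3. The components on $V_0$ are again stable under $\partial_vw$, and we conclude by induction.

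Otherwise, let $F=\nabla f\in\mathcal A$, and let $c_i$ be the slope of $a_i^F$. The eigenvalues of $DF(y)$ are the $c_i$ and the numbers $\lambda=\sum_i\kappa_ia_i^F(\tau_i(y))$, where $\kappa$ is a curvature vector. If $\kappa=0$, then $\lambda=0$. If $\kappa_i\ne0$, take $t_i=-1/\kappa_i$ and all other $t_j=0$ in (6). This gives $\lambda=c_i$. The eigenvalues thus lie in a finite set and are constant on the ball. So $\Delta f$ and $|D^2f|^2$ are constant, and

$$0=\tfrac12\Delta|D^2f|^2=|D^3f|^2+\langle D^2f,D^2\Delta f\rangle=|D^3f|^2 .$$

All fields in $\mathcal A$ are therefore affine. Their linear parts are symmetric and commute, so the fields are coordinatewise in a common orthonormal basis.

The identity map is spectral, so every $T=\iota+(T-\iota)$ in $\mathcal G$ is spectral. On each factor its profile is $a(s)=\langle T(se_1(z)),e_1(z)\rangle$. This is nondecreasing because $T$ is the gradient of a convex function. ∎
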